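# Sharp estimates for the exceptional set in the discrete regularization of linear-quadratic control problems with bang–bang solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized Euler discretization, with mesh size $h$ and regularization parameter $\alpha\ge0$, of convex linear-quadratic control problems whose switching function has finitely many zeros, all interior and of order at most $k$. For a linear terminal cost, the discrete and the optimal control are known to coincide outside a set of measure $\mathcal O((h+\alpha)^{1/k})$. We show that this extends to all such linear-quadratic problems with Lipschitz data if and only if $k\le2$. For $k\ge3$ the best exponent is $(k+1)/(2k^2)$. Under an additional growth condition, which holds automatically for $C^k$ data, the best exponent for $k\ge3$ is $(k+1)/(2k(k-1))$. For odd $k\ge5$ it is attained by a problem with polynomial data, whose discrete solutions contain a spurious singular arc much longer than the $L^1$ error.

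**Keywords** Linear-quadratic optimal control · Bang–bang control · Regularization · Euler discretization · Lower bounds

**Mathematics Subject Classification** 49M25 · 49N10 · 49J30 · 49K40

## 1 Introduction

This paper deals with the control problem

$$
\begin{aligned}
\text{(OS)}\quad \min\ & \tfrac12x(T)^\top Qx(T)+q^\top x(T)+\int_0^T \tfrac12x^\top Wx+x^\top Su+w^\top x+r^\top u\,dt\\
\text{s.t. }\ &\dot x=Ax+Bu,\quad x(0)=a,\quad u(t)\in U\quad\text{a.e. on }[0,T].
\end{aligned}
$$

The state has values in $\mathbb R^n$, and $U=\{u\in\mathbb R^m:\underline b\le u\le\overline b\}$ with $\underline b<\overline b$. The data $A,B,W,S,w,r$ are Lipschitz continuous functions of $t$.

Let $u^0$ be a bang–bang optimal control. Adding $\frac\alpha2\|u\|_2^2$ to the cost and applying Euler's method gives an approximation $u_h^\alpha$. To read off the bang–bang structure from $u_h^\alpha$, one needs to know where the two controls agree exactly. We therefore study the *exceptional set*

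$$M:=\{t\in[0,T): u_h^\alpha(t)\ne u^0(t)\}.$$

For switching functions with simple zeros and $\alpha=0$, Alt, Baier, Gerdts and Lempio [1] proved $\operatorname{meas}M=\mathcal O(h)$ under a smoothness assumption. Seydenschwanz [10] admitted zeros of order $k$ and obtained the $L^1$ order $1/(k+1)$ in $h+\alpha$. For a linear terminal cost he proved more [10, Theorem 6.1]: the adjoint state converges with order one, and $\operatorname{meas}M=\mathcal O((h+\alpha)^{1/k})$. That proof uses the fact that the adjoint equation does not involve the control.

The $L^1$ order $1/k$ is known for Mayer problems [7] and has since been obtained for linear-quadratic problems, see [2] for the implicit Euler method and [8] for the underlying stability property. Such estimates give only the order $1/k^2$ for $M$. For Tikhonov regularization of tracking problems, von Daniels [3, Theorem 11], improving on [11], obtained an estimate that corresponds to the order $(k+1)/(2k)$ for the switching function. This gives the order $(k+1)/(2k^2)$ for $M$. In [4, Theorem 35], a bound of order $1/k$ for the inactive set of the regularized control is imposed as a separate hypothesis in the range corresponding to $k>1$.

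We determine how far [10, Theorem 6.1] extends to (OS). Under the assumptions (AC) and (A1) below, the best possible orders in $h+\alpha$ are as follows.

| | $k\le2$ | $k\ge3$ |
|---|---|---|
| switching function, under (A2)$^k$ or (A3)$^k$ | $1$ | $\frac{k+1}{2k}$ |
| $\operatorname{meas}M$, under (A2)$^k$ | $\frac1k$ | $\frac{k+1}{2k^2}$ |
| $\operatorname{meas}M$, under (A3)$^k$ | $\frac1k$ | $\frac{k+1}{2k(k-1)}$ |

Here (A2)$^k$ is the growth condition of [10], and (A3)$^k$ follows from it for $C^k$ data. The case $k=1$ is essentially known. The first two upper bounds for $k\ge3$ come from transferring the energy argument of [3] to the discrete problem. To our knowledge, the upper bounds for $k=2$, the last upper bound for $k\ge3$, and the lower bounds for $k\ge3$ that rule out the orders of the linear case are new.

The rest of this section contains the assumptions and an auxiliary result. Section 2 introduces the discrete problem. Sections 3 and 4 prove the upper bounds, and Sect. 5 gives the examples that attain them.

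We write $c,C$ for positive constants that depend only on the problem. In particular, they do not depend on $h$, $\alpha$ or the choice of a discrete solution. The unit point mass at $t$ is denoted by $\Delta_t$. For a finite sum $\nu=\sum_l v_l\Delta_{\tau_l}$ with $v_l\in\mathbb R^m$ we put $\langle g,\nu\rangle:=\sum_l g(\tau_l)^\top v_l$.

Throughout we use the convexity assumption of [10].

**(AC)** $Q$ and $W(t)$ are symmetric, and for all $v\in L^\infty(0,T;\mathbb R^m)$,
$$\Omega(v):=z(T)^\top Qz(T)+\int_0^Tz^\top Wz+2z^\top Sv\,dt\ge0,\quad\text{where }\dot z=Az+Bv,\ z(0)=0.$$

For a solution $(x^0,u^0)$ of (OS), the adjoint state and the switching function are given by

$$-\dot\lambda^0=A^\top\lambda^0+Wx^0+Su^0+w,\quad\lambda^0(T)=Qx^0(T)+q,\qquad\sigma^0:=B^\top\lambda^0+S^\top x^0+r.$$

The minimum principle states that $u_j^0=\underline b_j$ where $\sigma_j^0>0$ and $u_j^0=\overline b_j$ where $\sigma_j^0<0$. By (AC) it is also sufficient for optimality. Let $\Sigma_j$ be the zero set of $\sigma_j^0$, and let $\Sigma:=\bigcup_j\Sigma_j$. The first two of the following assumptions, with $k\in\mathbb N$, are those of [10].

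**(A1)** $\Sigma$ is a finite subset of $(0,T)$.

**(A2)$^k$** There are $\bar\sigma,\bar\tau>0$ such that $|\sigma_j^0(s\pm d)|\ge\bar\sigma d^k$ for all $j$, $s\in\Sigma_j$ and $0\le d\le\bar\tau$.

**(A3)$^k$** There are $\bar\sigma,\bar\tau>0$ such that for all $j$, $s\in\Sigma_j$ and $0\le d_1\le d_2\le\bar\tau$,
$$|\sigma_j^0(s\pm d_2)|-|\sigma_j^0(s\pm d_1)|\ge\bar\sigma(d_2^k-d_1^k).$$

We take $u^0$ to be right-continuous and put $d_j(t):=\min\{1,\operatorname{dist}(t,\Sigma_j)\}$. Then (A1) and (A2)$^k$ give

$$|\sigma_j^0(t)|\ge c\,d_j(t)^k\quad\text{on }[0,T].\tag{1}$$

*Remark 1* Clearly (A3)$^k$ implies (A2)$^k$. The converse holds under (A1) if the data are of class $C^k$. Indeed, $u^0$ is constant on each side of $s\in\Sigma_j$, so $d\mapsto|\sigma_j^0(s\pm d)|$ is $C^k$ for small $d\ge0$. By (A2)$^k$, its first nonvanishing derivative at $0$ has order at most $k$. Its slope is therefore at least $cd^{k-1}$ for small $d$.

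Let $\dot\Phi=A\Phi$, $\Phi(0)=I$, and define the Lipschitz functions

$$\Gamma(t):=\Phi(T)^\top Q\Phi(T)+\int_t^T\Phi^\top W\Phi\,dt',\qquad R:=\Phi^{-1}B,\qquad P:=\Gamma R+\Phi^\top S.$$

We introduce the kernel

$$K(t,t'):=\begin{cases}P(t)^\top R(t'),&t'<t,\\ R(t)^\top P(t'),&t'\ge t,\end{cases}\tag{2}$$

and write $K\nu(t):=\sum_lK(t,\tau_l)v_l$ for $\nu=\sum_lv_l\Delta_{\tau_l}$.

**Lemma 1.1** *The kernel $K$ is Lipschitz continuous on $[0,T]^2$, and $K(t,t')=K(t',t)^\top$. Every finite sum $\nu$ of point masses satisfies*
$$\langle K\nu,\nu\rangle\ge0,\qquad\|K\nu\|_\infty\le C\langle K\nu,\nu\rangle^{1/2}.$$

*Proof* In (AC) we have $z=\Phi\xi$ with $\xi(t)=\int_0^tRv\,dt'$. Integration by parts gives
$$\Omega(v)=2\int_0^Tv^\top P^\top\xi\,dt=\int_0^T\!\!\int_0^Tv(t)^\top K(t,t')v(t')\,dt'dt.$$

We recall why $P^\top R$ is symmetric, which is Goh's condition [6]. Let $\psi:[0,1]\to\mathbb R^m$ be smooth with $\psi(0)=\psi(1)=0$. Take $v(t)=d^{-1}\dot\psi((t-s)/d)$ on $[s,s+d]$ and $v=0$ elsewhere. Letting $d\to0$ gives $\int_0^1\dot\psi^\top P(s)^\top R(s)\psi\,dt\ge0$. Reversing the curve changes the sign, so all these integrals vanish. Hence $P(s)^\top R(s)$ is symmetric.

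The two formulas in (2) thus agree on the diagonal, which proves the first two assertions. Approximating point masses by bounded functions gives $\langle K\nu,\nu\rangle\ge0$. The Cauchy–Schwarz inequality for this form yields $|(K\nu)_j(t)|^2\le K_{jj}(t,t)\langle K\nu,\nu\rangle$. □

## 2 The discrete regularized problem

Let $h=T/N$, $t_i=ih$ and $\alpha\ge0$. A subscript $i$ on a coefficient denotes its value at $t_i$. We identify $u=(u_0,\dots,u_{N-1})\in U^N$ with the step function that equals $u_i$ on $[t_i,t_{i+1})$. Its discrete state and adjoint state are defined by

$$
\begin{aligned}
x_{i+1}&=x_i+h(A_ix_i+B_iu_i),&x_0&=a,\\
\lambda_i&=\lambda_{i+1}+h(A_i^\top\lambda_{i+1}+W_ix_i+S_iu_i+w_i),&\lambda_N&=Qx_N+q.
\end{aligned}
$$

Problem (OS)$_N^\alpha$ of [10] consists in minimizing over $U^N$ the quadratic function

$$F(u):=\tfrac12x_N^\top Qx_N+q^\top x_N+h\sum_{i=0}^{N-1}\Big(\tfrac\alpha2|u_i|^2+\tfrac12x_i^\top W_ix_i+x_i^\top S_iu_i+w_i^\top x_i+r_i^\top u_i\Big).$$

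This function need not be convex. A *solution* $u_h^\alpha$ is any global minimizer. The gradient of $F$ with respect to $u_i$ is $h\sigma_i[u]$, where

$$\sigma_i[u]:=\alpha u_i+B_i^\top\lambda_{i+1}+S_i^\top x_i+r_i.$$

We use the scales

$$\varepsilon:=h+\alpha,\qquad\delta:=\varepsilon^{1/k},\qquad\omega:=\varepsilon^{(k+1)/(2k)}.$$

We always assume $\varepsilon\le1$, so that $h\le\varepsilon\le\omega\le\delta$ and $\omega^2=\varepsilon\delta$. With $u\in U^N$ we associate

$$v_i:=u_i-u^0(t_i),\qquad\nu:=h\sum_iv_i\Delta_{t_i}.$$

**Lemma 2.1** *Let (A1) hold, and put $D_i:=\alpha I-hB_i^\top S_i$. Every $u\in U^N$ satisfies*
$$\sigma_i[u]=\sigma^0(t_i)+K\nu(t_i)+D_iv_i+\gamma_i,$$
*where $|\gamma_i|\le C\varepsilon$, and $|\gamma_{i+1}-\gamma_i|\le Ch^2$ whenever $[t_i,t_{i+1}]\cap\Sigma=\emptyset$.*

*Proof* Put
$$\xi_i:=h\sum_{l<i}R_lv_l,\qquad z_i:=\Phi_i\xi_i,\qquad\zeta_i:=\Phi_i^{-\top}\Big(\Gamma_i\xi_i+h\sum_{l\ge i}P_lv_l\Big).$$
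Then $B_i^\top\zeta_i+S_i^\top z_i=K\nu(t_i)$, $z_0=0$ and $\zeta_N=Qz_N$. Since $\Phi_{i+1}\Phi_i^{-1}=I+hA_i+\mathcal O(h^2)$ and $\Gamma_i-\Gamma_{i+1}=h\Phi_i^\top W_i\Phi_i+\mathcal O(h^2)$, we have
$$
\begin{aligned}
z_{i+1}&=z_i+h(A_iz_i+B_iv_i)+\mathcal O(h^2),\\
\zeta_i&=\zeta_{i+1}+h(A_i^\top\zeta_{i+1}+W_iz_i+S_iv_i)+\mathcal O(h^2).
\end{aligned}
$$

The grid values of $(x^0,\lambda^0,u^0)$ satisfy the discrete equations up to $\mathcal O(h^2)$ on cells that do not meet $\Sigma$. On the remaining cells, whose number is bounded, they satisfy them up to $\mathcal O(h)$. Hence
$$e_i:=x_i-x^0(t_i)-z_i,\qquad e_i':=\lambda_i-\lambda^0(t_i)-\zeta_i$$
satisfy $e_0=0$, $e_N'=Qe_N$ and, up to defects of the same sizes,
$$e_{i+1}=e_i+hA_ie_i,\qquad e_i'=e'_{i+1}+h(A_i^\top e'_{i+1}+W_ie_i).$$
The discrete Gronwall lemma gives $|e_i|+|e_i'|\le Ch$. The recursions then show that both sequences have increments $\mathcal O(h^2)$ on cells that do not meet $\Sigma$.

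Expressing $\lambda_{i+1}-\lambda_i$ by the adjoint equation, we obtain the asserted identity with
$$\gamma_i=B_i^\top e_i'+S_i^\top e_i+D_iu^0(t_i)-hB_i^\top(A_i^\top\lambda_{i+1}+W_ix_i+w_i).$$
The last bracket is bounded and has increments $\mathcal O(h)$. Both estimates follow. □

From now on $u=u_h^\alpha$ is a solution, and we write $\sigma_i:=\sigma_i[u]$. The discrete and continuous minimum principles give, for every component $j$,

$$\sigma_{i,j}v_{i,j}\le0\le\sigma_j^0(t_i)v_{i,j}.\tag{3}$$

The next estimate is the discrete counterpart of [3, Lemma 9, Theorem 11].

**Lemma 2.2** *Under (A1) and (A2)$^k$, for sufficiently small $\varepsilon$ every solution satisfies*
$$h\sum_{i,j}|\sigma_j^0(t_i)||v_{i,j}|+\langle K\nu,\nu\rangle\le C\omega^2,\qquad h\sum_{i,j}|v_{i,j}|\le C\delta.\tag{4}$$
*In particular, $\|u_h^\alpha-u^0\|_1\le C\delta$.*

*Proof* Let $E$ and $Z$ be the two left-hand sides in (4). Lemma 2.1 and (3) give $E\le C\varepsilon Z$. For fixed $L\ge1$ and small $\varepsilon$, at most $CL\delta/h$ pairs $(i,j)$ satisfy $d_j(t_i)\le L\delta$. Using (1) for the other pairs, together with $\langle K\nu,\nu\rangle\ge0$, we get
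$$Z\le CL\delta+CL^{-k}\varepsilon^{-1}E.$$
For sufficiently large $L$ the two inequalities imply (4). □

## 3 Error estimates for problems with Lipschitz data

We put $e_\sigma:=\max_i|\sigma_i-\sigma^0(t_i)|$. For $k=2$, Lemma 2.2 alone gives $e_\sigma=\mathcal O(\varepsilon^{3/4})$. We improve this to first order by a polyhedral argument in the spirit of [9].

**Theorem 3.1** *Let (AC), (A1) and (A2)$^k$ hold. Put $\vartheta:=1$ for $k\le2$ and $\vartheta:=(k+1)/(2k)$ for $k\ge3$. For sufficiently small $\varepsilon=h+\alpha$, every solution of (OS)$_N^\alpha$ satisfies $e_\sigma\le C\varepsilon^\vartheta$ and*
$$v_{i,j}\ne0\quad\Longrightarrow\quad d_j(t_i)\le C\varepsilon^{\vartheta/k}.\tag{5}$$
*Consequently $\operatorname{meas}M\le C(h+\alpha)^{\vartheta/k}$.*

*Proof* If $v_{i,j}\neq0$, then $|\sigma_j^0(t_i)|\le e_\sigma$ by (3), and so $d_j(t_i)\le Ce_\sigma^{1/k}$ by (1). The set $M$ is covered by the cells with $v_i\ne0$ and the cells that meet $\Sigma$. It therefore suffices to estimate $e_\sigma$. Lemmas 1.1, 2.1 and 2.2 give
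$$\|K\nu\|_\infty\le C\omega,\qquad e_\sigma\le C(\|K\nu\|_\infty+\varepsilon)\le C\omega.\tag{6}$$
This settles the case $k\ne2$.

Let $k=2$. By (6), $v_{i,j}\ne0$ is possible only when $t_i$ is close to some $s\in\Sigma_j$. We move each mass $hv_{i,j}$ to this zero. Let $\bar\nu$ be the resulting measure, and let $y_{(j,s)}$ be its $j$-th component at $s$. The Lipschitz continuity of $K$, the Cauchy–Schwarz inequality, (1) and (4) give
$$\|K\nu-K\bar\nu\|_\infty\le Ch\sum_{i,j}d_j(t_i)|v_{i,j}|\le C(\delta\omega^2)^{1/2}=C\varepsilon.\tag{7}$$
Let $G$ be the positive semidefinite matrix with entries $K_{jj'}(s,s')$, where $s\in\Sigma_j$ and $s'\in\Sigma_{j'}$. It does not depend on $h$ or $\alpha$, and $(Gy)_{(j,s)}=(K\bar\nu)_j(s)$.

Suppose that $y_{(j,s)}\ne0$, and let $\varsigma$ be its sign. One of the contributing values $v_{i,j}$ has this sign. Put $d:=|t_i-s|$. By (4), $K\nu$ has Lipschitz constant at most $C\delta$. Hence (1), (3), (7) and Lemma 2.1 give
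$$0\ge\varsigma\sigma_{i,j}\ge cd^2+\varsigma(Gy)_{(j,s)}-C\delta d-C\varepsilon.$$
Since $\delta^2=\varepsilon$, it follows that
$$\varsigma(Gy)_{(j,s)}\le C\varepsilon.\tag{8}$$

By Carathéodory's theorem for cones there is a vector $y'$ with $Gy'=Gy$ whose nonzero entries have the signs of the corresponding entries of $y$ and belong to linearly independent columns of $G$. There are only finitely many sets of columns, so $|y'|\le C|Gy'|$. With (8) we obtain
$$c|y'|^2\le|Gy'|^2\le\|G\|\,y'^\top Gy'=\|G\|\,y'^\top Gy\le C\varepsilon|y'|.$$
Thus $|y'|\le C\varepsilon$ and $\langle K\bar\nu,\bar\nu\rangle=y^\top Gy=y'^\top Gy'\le C\varepsilon^2$. Lemma 1.1 and (7) yield $\|K\nu\|_\infty\le C\varepsilon$, and hence $e_\sigma\le C\varepsilon$. □

**Corollary 3.2** *If in addition $S=0$ and $Q$, $W(t)$ are positive semidefinite, then $\max_i|\lambda_i-\lambda^0(t_i)|\le C(h+\alpha)^\vartheta$.*

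*Proof* Add a control $u'\in[0,1]^n$ to the right-hand side of the state equation, and add $L\sum_ju_j'$ to the integrand. The enlarged problem satisfies (AC), and its continuous and discrete adjoint states are bounded independently of $L$. For large $L$ the new components of the switching functions are therefore positive. So $u'=0$ in all solutions, and (A1) and (A2)$^k$ are preserved. The error of the new components is $\lambda_{i+1}-\lambda^0(t_i)$, and Theorem 3.1 applies. □

## 4 Improved estimates under the stronger growth condition

We need a discrete iteration lemma of the type introduced by De Giorgi [5].

**Lemma 4.1** *Let $\mu_0,\mu_1,\ldots\ge0$ be a finitely supported sequence with sum $Z$, and let $b,\Lambda>0$. Suppose that*
$$\sum_{l>i}(l-i)\mu_l\le\Lambda\mu_i\sum_{l>i}\mu_l\qquad\text{whenever }\mu_i<b.\tag{9}$$
*If $J$ is a power of two with $Z<bJ$ and $4\Lambda Z\le J^2$, then $\mu_l=0$ for all $l\ge4J$.*

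*Proof* If $J=1$, then (9) with $i=0$ gives $\sum_{l>0}l\mu_l\le\frac14\sum_{l>0}\mu_l$. Hence $\mu_l=0$ for $l\ge1$.

If $J\ge2$, choose $i<J$ with $\mu_i\le Z/J<b$. By (9), the sum $Z':=\sum_{l\ge2J}\mu_l$ satisfies $JZ'\le\Lambda Z^2/J$, so $Z'\le Z/4$. The sequence $(\mu_{2J+l})_{l\ge0}$ thus satisfies the hypotheses with $J/2$ in place of $J$. The assertion follows by induction. □

For $k\ge3$ we put

$$\rho:=\omega^{1/(k-1)}=(h+\alpha)^{\frac{k+1}{2k(k-1)}}.$$

Then $\rho=\delta$ for $k=3$, and $\delta=o(\rho)$ for $k\ge4$.

**Theorem 4.2** *Let (AC), (A1) and (A3)$^k$ hold with $k\ge3$. For sufficiently small $h+\alpha$ and every solution of (OS)$_N^\alpha$, all points of $M$ lie within distance $C\rho$ of $\Sigma$. In particular,*
$$\operatorname{meas}M\le C(h+\alpha)^{\frac{k+1}{2k(k-1)}}.$$

*Proof* By Theorem 3.1 it suffices to consider one-sided neighborhoods of each $s\in\Sigma$. We treat $[s,s+\bar\tau]$, with $\bar\tau$ so small that this interval lies in $(0,T)$ and contains no other point of $\Sigma$. The proof on the left of $s$ is the same, with the order of the indices reversed.

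Let $L\ge1$ be a constant to be chosen. The constants in Steps 1 and 2 do not depend on it. The indices $i,l$ range over the grid points in $[s+L\rho,s+\bar\tau]$. Put
$$\mu_l:=\sum_j|v_{l,j}|,\qquad b:=\min_j(\overline b_j-\underline b_j).$$
Our aim is to verify (9). Fix $i$ with $\mu_i<b$, and define
$$Z_i:=h\sum_{l>i}\mu_l,\qquad Y_i:=h\sum_{l>i}(t_l-t_i)\mu_l,\qquad\nu':=h\sum_{l>i}v_l(\Delta_{t_l}-\Delta_{t_i}).$$
We may assume $Z_i>0$. Then $t_i-s\le C\omega^{1/k}$ by (5). With $g:=\sigma^0+K\nu$, we estimate $\langle g,\nu'\rangle$ from both sides.

*Step 1: lower estimate.* By (1) and (4),
$$Y_i\le\rho^{1-k}h\sum_{l>i}(t_l-s)^k\mu_l\le C\omega.$$
Since $\|K\nu'\|_\infty\le CY_i$, (6) gives $\|K(\nu-\nu')\|_\infty\le C\omega$.

The measure $\nu-\nu'$ has no mass in $(t_i,s+\bar\tau]$. By (2) and continuity, $K(\nu-\nu')$ therefore agrees on $[t_i,s+\bar\tau]$ with an element $\varphi$ of the fixed finite-dimensional space
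$$V:=\{P^\top\xi+R^\top\xi':\xi,\xi'\in\mathbb R^n\}$$
of Lipschitz functions on $[s,s+\bar\tau]$. On $V$, the Lipschitz constant is bounded by a multiple of the maximum norm. Hence
$$\operatorname{Lip}\varphi\le C\max_{[s,s+\bar\tau]}|\varphi|\le C\omega+C(t_i-s)\operatorname{Lip}\varphi.$$
For small $\varepsilon$ this gives $\operatorname{Lip}\varphi\le C\omega$. Since $\langle K\nu',\nu'\rangle\ge0$, we conclude that
$$\langle K\nu,\nu'\rangle\ge\langle\varphi,\nu'\rangle\ge-C\omega Y_i.$$

By (5), only components $j$ with $s\in\Sigma_j$ occur in $\nu'$. So (3) and (A3)$^k$ give
$$\langle\sigma^0,\nu'\rangle=h\sum_{l>i}\sum_j|v_{l,j}|\big(|\sigma_j^0(t_l)|-|\sigma_j^0(t_i)|\big)\ge\bar\sigma(L\rho)^{k-1}Y_i.$$
Together,
$$\langle g,\nu'\rangle\ge(\bar\sigma L-C)\,\omega Y_i.\tag{10}$$

*Step 2: upper estimate.* Fix $l>i$ and put $\theta:=1-\mu_i/b\in(0,1]$. Define $\tilde u$ by
$$\tilde v_i:=v_i+\theta v_l,\qquad\tilde v_l:=(1-\theta)v_l,$$
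leaving all other values unchanged. This control is admissible, because $u^0(t_i)=u^0(t_l)$ is a vertex of $U$ and
$$|v_{i,j}|+\theta|v_{l,j}|\le(1-\theta)b+\theta(\overline b_j-\underline b_j)\le\overline b_j-\underline b_j.$$
Since $F$ is quadratic and $u$ is a global minimizer,
$$0\le F(\tilde u)-F(u)=\frac{h\theta}2\,v_l^\top\big(\sigma_i[u]+\sigma_i[\tilde u]-\sigma_l[u]-\sigma_l[\tilde u]\big).$$

We apply Lemma 2.1 to both controls. The function $K\tilde\nu-K\nu$ has Lipschitz constant at most $Ch$. The differences $D_l-D_i$ and $\gamma_l-\gamma_i$ are bounded by $Ch(t_l-t_i)$. Therefore
$$v_l^\top\big(g(t_l)-g(t_i)\big)\le v_l^\top D_i\big(v_i-(1-\theta)v_l\big)+Ch(t_l-t_i)\mu_l.$$
The first term on the right is at most $C\varepsilon\mu_i\mu_l$. Multiplying by $h$ and summing over $l>i$ gives
$$\langle g,\nu'\rangle\le C\varepsilon\mu_iZ_i+ChY_i.\tag{11}$$

*Step 3: iteration.* Since $h\le\omega$, we can fix $L$ so large that (10) and (11) imply $\omega Y_i\le C\varepsilon\mu_iZ_i$. Moreover $\varepsilon/\omega=\delta^{(k-1)/2}\le\delta$. Thus $(\mu_l)$, renumbered from zero and extended by zeros, satisfies (9) with $\Lambda=C\delta/h$. By (4) its sum is at most $C\delta/h$. Lemma 4.1 applies with some $J\le C\delta/h$ and shows that $v_l=0$ for $s+L\rho+C\delta\le t_l\le s+\bar\tau$. Since $\delta\le\rho$, the theorem follows. □

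## 5 Lower bounds

For $k\le2$ the exponents of Theorem 3.1 are attained by a linear problem, see Remark 2. For $k\ge3$ we use two interacting zeros of the switching function. At the first, discretization and regularization displace a state by an amount of order $\omega$. At the second, the displacement is corrected by a control of small amplitude on a long interval.

*Example 5.1* Let $k\ge3$, $p:=(k-1)/2$ and $\phi(t):=\operatorname{sgn}(t)|t|^k$. Put $\beta(t):=(1-t)^p$ for odd $k$ and $\beta(t):=|1-t|^p$ for even $k$. On $[0,3]$, with $U=[0,1]^2$, consider the system

$$\dot y=\beta(t)u_1+u_2,\quad y(0)=-\frac1{p+1},\qquad\dot z=u_1,\quad z(0)=0,$$

with one of the cost functionals

$$
\begin{aligned}
\text{(E1)}_k\qquad&-\tfrac12y(3)+\int_0^3\tfrac12y^2-z+\big(\phi(t-1)+3-t\big)u_1+\phi(2-t)u_2\,dt,\\
\text{(E2)}_k\qquad&\tfrac12y(3)^2+\int_0^3-z+\big(\phi(t-1)+3-t\big)u_1+\chi(|t-2|)u_2\,dt.
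\end{aligned}
$$

To define $\chi$, let $\ell_0:=1/4$ and $\ell_{\iota+1}:=\ell_\iota^k$. Then $\chi$ is the continuous function with $\chi(0)=0$ that equals $\ell_{\iota+1}$ on $[2\ell_{\iota+1},\ell_\iota]$, is affine on $[\ell_{\iota+1},2\ell_{\iota+1}]$, and equals $\ell_1$ beyond $\ell_0$. It is nondecreasing, has Lipschitz constant at most one, and satisfies $\chi(d)\ge(d/2)^k$ for $d\le\ell_0$.

Both problems satisfy (AC). For odd $k$, all data of (E1)$_k$ are polynomials.

The adjoint state of $z$ equals $t-3$, also in the discrete problem. In this section $\lambda$ denotes the adjoint state of $y$. In both problems $\sigma_1^0=\phi(t-1)+\beta\lambda^0$.

For (E1)$_k$, the controls $u_1^0=\mathbf 1_{[0,1)}$ and $u_2^0=\mathbf 1_{[2,3]}$ give

$$y^0=-\frac{(1-t)_+^{p+1}}{p+1}+(t-2)_+,\qquad\lambda^0=-\frac{(1-t)_+^{p+2}}{(p+1)(p+2)}-\frac{(t-2)_+^2}2.$$

Thus $\sigma_1^0$ has the sign of $t-1$, and $\sigma_2^0=\phi(2-t)+\lambda^0$ has the sign of $2-t$. These controls are therefore optimal, and (A1) and (A3)$^k$ hold.

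For (E2)$_k$, the controls $u_1^0=\mathbf 1_{[0,1)}$ and $u_2^0=0$ give $\lambda^0=0$ and $\sigma^0=(\phi(t-1),\chi(|t-2|))$. They are optimal, and (A1) and (A2)$^k$ hold. In both problems $k$ is the smallest admissible index.

For a discrete solution of either problem we define the displacement

$$\eta:=\frac1{p+1}-h\sum_i\beta(t_i)u_{i,1}.$$

Let $\tau:=\varepsilon^{1/(2k)}$. By (5), for small $\varepsilon$ we have $v_{i,1}=0$ if $|t_i-1|>\tau$, and $v_{i,2}=0$ if $|t_i-2|>\tau$. Note also that $\omega=\delta^{p+1}$, $\omega\delta^p=\varepsilon$ and $h=o(\omega)$.

**Lemma 5.2** *Let $c_0:=2^{-p-2}/(3(p+1))$, and let $\varepsilon$ be sufficiently small. If a discrete solution of (E1)$_k$ or (E2)$_k$ satisfies*
$$\lambda_{i+1}-\lambda^0(t_i)\ge-c_0\omega\qquad\text{whenever }|t_i-1|\le\tau,\tag{12}$$
*then $\eta\ge2c_0\omega$.*

*Proof* We have
$$\sigma_{i,1}=\sigma_1^0(t_i)+h+\alpha u_{i,1}+\beta(t_i)\big(\lambda_{i+1}-\lambda^0(t_i)\big).$$

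Let $1-\delta/2\le t_i<1$. Then $\sigma_1^0(t_i)\ge-2(1-t_i)^k\ge-\varepsilon/4$, and the last term is at least $-c_0\varepsilon\ge-\varepsilon/4$. If $u_{i,1}\ge1/2$, then $\sigma_{i,1}\ge h/2>0$, which contradicts the minimum principle. Hence $u_{i,1}<1/2$, and
$$h\sum_{t_i<1}\beta(t_i)u_{i,1}\le\frac1{p+1}-\frac{(\delta/2)^{p+1}}{2(p+1)}+Ch=\frac1{p+1}-3c_0\omega+Ch.$$

Now let $t_i\ge1$ and $\beta(t_i)u_{i,1}>0$. Then $t_i\le1+\tau$ and
$$0\ge\sigma_{i,1}\ge(t_i-1)^k-c_0\omega(t_i-1)^p,$$
so that $(t_i-1)^{p+1}\le c_0\omega$. These indices contribute at most $c_0\omega/(p+1)+Ch$ to $h\sum_i\beta(t_i)u_{i,1}$. Altogether $\eta\ge\frac52c_0\omega-Ch\ge2c_0\omega$. □

**Theorem 5.3** *Let $k\ge3$. For all $h>0$ and $\alpha\ge0$ with $h+\alpha$ sufficiently small, every discrete solution of (E1)$_k$ satisfies*
$$\min\Big\{e_\sigma,\ \max_i|\lambda_i-\lambda^0(t_i)|\Big\}\ge c(h+\alpha)^{\frac{k+1}{2k}},\qquad\operatorname{meas}M\ge c(h+\alpha)^{\frac{k+1}{2k(k-1)}}.$$
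*If $k\ge4$, there is a constant $c_1>0$ such that the second component of $u_h^\alpha$ lies strictly between its bounds on $[2-2c_1\rho,\,2-c_1\rho]$.*

*Proof* Put
$$g_i:=\phi(2-t_i)+\lambda_{i+1},\qquad\pi_i:=\frac1h\int_{t_{i-1}}^{t_i}k|2-t|^{k-1}dt.$$
Then $\sigma_{i,2}=g_i+\alpha u_{i,2}$, and the adjoint equation gives
$$g_i-g_{i-1}=-h(\pi_i+y_i).\tag{13}$$
By the minimum principle,
$$g_i\ge0\ \text{ if }u_{i,2}=0,\qquad g_i=-\alpha u_{i,2}\ \text{ if }0<u_{i,2}<1,\qquad g_i\le-\alpha\ \text{ if }u_{i,2}=1.\tag{14}$$

*Step 1: size of the displacement.* Let $i_1$ be the first index with $u_{i,2}>0$. By (5) and Theorem 4.2, $|t_{i_1}-2|\le C\rho$. Since $g_{i_1-1}\ge0\ge g_{i_1}$, (13) gives $g_{i_1}=\mathcal O(h)$. Hence
$$\lambda_{i_1}=\mathcal O(\rho^k+h)=o(\omega).$$

For $1+2\tau\le t_l\le t_{i_1}$ we have $y_l=-\eta$. For $t_l\le3/2$, the inequality $d^p\le\delta^p+\delta^{p-k}d^k$ and (4) give
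$$|y_l-y^0(t_l)|\le Ch+h\sum_i|t_i-1|^p|v_{i,1}|\le C\omega.$$
In particular $|\eta|\le C\omega$.

Let $|t_i-1|\le\tau$. We split the sum in $\lambda_{i+1}=\lambda_{i_1}+h\sum_{i<l<i_1}y_l$ at $t_l=1+2\tau$. The first part is $\lambda^0(t_i)+\mathcal O(h+\tau\omega)$, and the second is $-\eta(1+o(1))$. Thus, uniformly in these $i$,
$$\lambda_{i+1}-\lambda^0(t_i)=-\eta+o(\omega).\tag{15}$$

If $\eta\le c_0\omega/2$, then (12) holds, and Lemma 5.2 gives a contradiction. Therefore $\eta>c_0\omega/2$. The left-hand side of (15) equals $\sigma_{i,2}-\sigma_2^0(t_i)$, so the first assertion follows.

For $k=3$, Theorem 4.2 gives $c\delta^2\le\eta\le Ch+C\delta\operatorname{meas}M$. Hence $\operatorname{meas}M\ge c\delta=c\rho$. From now on let $k\ge4$.

*Step 2: the control leaves its lower bound early.* By (13), $\pi_{i_1}\ge-y_{i_1}=\eta$. This forces $|t_{i_1}-2|\ge c\rho$. Since $u_2^0=1$ on $[2,3]$, the $L^1$ estimate of Lemma 2.2 gives $t_{i_1}\le2+C\delta$. As $\delta=o(\rho)$, we conclude that $t_{i_1}\le2-c\rho$.

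*Step 3: it does not return early.* Suppose that there is a first index $i_2>i_1$ with $u_{i_2,2}=0$, and that $t_{i_2}=2-d$ with $d>0$. By (13) and (14), $\pi_{i_2}+y_{i_2}\le0$. For $t_{i_2}<t_i\le2+d$ we have $\pi_i<kd^{k-1}<\pi_{i_2}$. Induction gives
$$y_i=y_{i_2},\qquad g_i>g_{i-1}\ge0,\qquad u_{i,2}=0$$
for all these $i$. The $L^1$ estimate then implies $d\le C\delta$.

*Step 4: it does not reach the upper bound early.* Let $i_3$ be the first index with $u_{i,2}=1$, and suppose that $t_{i_3}<2$. By (13) and (14), $\pi_{i_3}+y_{i_3}\ge0$. For $t_{i_1}\le t_i\le2$ we have $|\pi_{i+1}-\pi_i|\le Ch\rho^{k-2}<h$, so $\pi_i+y_i$ increases strictly whenever $u_{i,2}=1$. Induction gives $g_i<-\alpha$ and $u_{i,2}=1$ for $t_{i_3}<t_i\le2$. The $L^1$ estimate implies $t_{i_3}\ge2-C\delta$.

The second control thus lies in $(0,1)$ on $[2-c\rho,2-C\delta)$, where $u_2^0=0$. Since $\delta=o(\rho)$, the remaining assertions follow. □

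On this interval the second component of the discrete switching function vanishes. For $k=5$, for instance, the $L^1$ error is $\mathcal O((h+\alpha)^{1/5})$, while the singular arc has length of order $(h+\alpha)^{3/20}$. The arc persists without discretization.

**Corollary 5.4** *Let $k\ge4$, and let $u^\alpha$ solve (E1)$_k$ with $\frac\alpha2\|u\|_2^2$ added to the cost. For small $\alpha>0$ we have $0<u_2^\alpha<1$ on an interval of length $c_1\alpha^{(k+1)/(2k(k-1))}$.*

*Proof* Fix $\alpha$. The regularized cost is a strongly convex, continuous function of $u\in L^2$, and on $U^N$ it differs from $F$ by $\mathcal O(h)$. Hence $u_h^\alpha\to u^\alpha$ in $L^2$ as $h\to0$, and the adjoint states converge uniformly.

By (14), $g:=\phi(2-t)+\lambda^\alpha$ takes values in $[-\alpha,0]$ on the limit of the intervals in Theorem 5.3. There $u_2^\alpha=-g/\alpha$ and
$$\ddot g=k(k-1)(2-t)^{k-2}-u_2^\alpha.$$
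At an interior point with $g=0$ we would have $\ddot g>0$ at a maximum. At an interior point with $g=-\alpha$ we would have $\ddot g<0$ at a minimum. Both are impossible. □

Problem (E1)$_k$ satisfies the measure condition $\operatorname{meas}\{|\sigma_j^0|\le d\}\le Cd^{1/k}$. Within the class (OS), this condition therefore does not imply the bound $\mathcal O(\alpha^{1/k})$ for the inactive set, which is the analogue of the additional hypothesis in [4, Theorem 35].

Finally we show that (A3)$^k$ cannot be replaced by (A2)$^k$ in Theorem 4.2.

**Theorem 5.5** *Let $k\ge3$. There are $c,\bar\varepsilon>0$ and a sequence $\varepsilon_\iota\downarrow0$ with the following property. If $h\le2\varepsilon_\iota$ and $\varepsilon_\iota\le h+\alpha\le\bar\varepsilon$, then (E2)$_k$ has a discrete solution with*
$$\operatorname{meas}M\ge c\,\varepsilon_\iota^{\frac{k+1}{2k^2}}.$$
*For $\alpha>0$ it is the only discrete solution.*

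*Proof* Define $\varepsilon_\iota$ by $c_0\varepsilon_\iota^{(k+1)/(2k)}=5\ell_{\iota+1}$, so that $c_0\omega\ge5\ell_{\iota+1}$. Choosing $\bar\varepsilon$ small makes $\iota$ large, and $h=o(\ell_\iota)$. The discrete adjoint state of $y$ is the constant
$$y_N=-\eta+h\sum_iu_{i,2},$$
and $\sigma_{i,2}=\chi(|t_i-2|)+y_N+\alpha u_{i,2}$. Let $\Pi$ be the set of indices with $2\ell_{\iota+1}\le|t_i-2|\le\ell_\iota$.

Suppose that $u_{i,2}=0$ for all $i\in\Pi$. The minimum principle gives $y_N\ge-\ell_{\iota+1}$. So (12) holds, and $\eta\ge2c_0\omega$. Moreover $\sigma_{i,2}>0$, and hence $u_{i,2}=0$, whenever $|t_i-2|>\ell_\iota$. It follows that
$$\eta=h\sum_iu_{i,2}-y_N\le5\ell_{\iota+1}+h<2c_0\omega,$$
which is a contradiction. Thus $u_{i,2}>0$ for some $i\in\Pi$.

Since $\chi(|t_i-2|)$ is constant on $\Pi$, replacing the values $u_{i,2}$, $i\in\Pi$, by their mean does not increase $F$. This gives a solution with $u_{i,2}>0$ on all of $\Pi$. For it,
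$$\operatorname{meas}M\ge\ell_\iota=\ell_{\iota+1}^{1/k}=c\,\varepsilon_\iota^{(k+1)/(2k^2)}.$$
If $\alpha>0$, then $F$ is strictly convex and the solution is unique. □

Taking $h\in[\varepsilon_\iota,2\varepsilon_\iota]$ shows that no parameter rule $\alpha(h)\to0$ gives a better order in $h$ than $(k+1)/(2k^2)$ for all discrete solutions.

*Remark 2* For $k\le2$, delete $y$ and $u_2$ from Example 5.1. Then $\sigma_i=\phi(t_i-1)+h+\alpha u_i$. For small $\varepsilon$ we get $e_\sigma=\varepsilon$, and $u_i<1$ whenever $t_i>1-\varepsilon^{1/k}$. Hence $\operatorname{meas}M\ge\varepsilon^{1/k}-h$. The choice $\alpha=h$ shows that the exponents in Theorem 3.1 are optimal for $k\le2$ as well.

## 6 Conclusions

Under the assumptions of [10], the estimate $\operatorname{meas}M=\mathcal O((h+\alpha)^{1/k})$ carries over from linear problems to the whole class (OS) exactly when $k\le2$. Under (A3)$^k$ it carries over exactly when $k\le3$. Beyond these thresholds the optimal exponents are $(k+1)/(2k^2)$ and $(k+1)/(2k(k-1))$, respectively, and no choice of the regularization parameter improves them.

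For odd $k$ the second exponent remains optimal for polynomial data. For even $k\ge4$ our example satisfies (A3)$^k$, but its data are not of class $C^k$. We leave open whether smooth data allow a better exponent in that case.
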